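# A Critical Loss Rate for Weakly Hard Real-Time Control Systems and the Complexity of Exact Stability Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies sampled-data loops with a hold actuator in which at most $k$ of any $m$ consecutive updates are lost. Exact stability tests for this weakly hard real-time (WHRT) constraint use graphs that grow exponentially with $m$, whereas tests based on the rate $k/m$ are only sufficient. We determine the gap between the two. We consider local stability of a smooth nonlinear loop, and global stability, under linear feedback, of all plants covered by a given linear differential inclusion. In both settings there are constants $p^*$ and $C$, independent of the constraint, such that the loop is unstable whenever $k\ge p^*m+C$. If a marginal case is excluded, it is exponentially stable whenever $k<p^*m$, and this is certified by non-monotonic Lyapunov functions that need no graph. The remaining strip of bounded width can be intractable. We construct one fixed linear loop for which deciding stability from the binary numbers $k,m$ is EXPSPACE-complete. For infinitely many constraints this loop is stable, but every graph-based Lyapunov certificate has size exponential in $m$.

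*Keywords:* Control over networks, weakly hard real-time constraints, non-monotonic Lyapunov functions, computational complexity

## 1. Introduction

A controller that shares a network or a processor with other tasks loses some of its updates. Weakly hard real-time (WHRT) constraints (Bernat et al., 2001) describe such losses without probabilities. The most common one goes back to Hamdaoui and Ramanathan (1995) and permits at most $k$ losses among any $m$ consecutive updates. The basic question for the joint design of controller and scheduler is which pairs $(k,m)$ a given loop tolerates.

One way to answer it is to encode the constraint in a graph. For linear loops, this leads to analysis and design methods for constrained switched systems (Blind and Allgöwer, 2015; Linsenmayer et al., 2021; Vreman et al., 2021; Lang et al., 2024). In principle, nothing is lost. Exponential stability is equivalent to the existence of a suitable norm for each node (Philippe et al., 2016), and the growth rate is determined by periodic sequences of unrestricted period (Kozyakin, 2014). However, at a fixed loss rate the graph grows exponentially with the window length.

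A second way is to follow one scalar function that may grow during losses and must decay otherwise. This idea underlies the rate conditions of Hassibi et al. (1999) and the WHRT tests of Huang et al. (2019) and Gaukler et al. (2019). Hertneck et al. (2020), the starting point of this paper, developed it for nonlinear sampled-data systems. They extend the emulation estimates of Nešić et al. (2009) to bound the growth of a single non-monotonic Lyapunov function over each inter-arrival time, and they add these bounds along the walks of a graph; see also Hertneck et al. (2021). Such conditions are sufficient. Since they ignore the order in which non-commuting transitions act, one might expect them to give away a fixed fraction of the window. To our knowledge, it has not been known how much they must give away, or whether the exponential cost of the exact tests is necessary.

In this paper, we answer both questions.

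- **The graph is worth only a bounded number of losses.** In the two settings of Section 2.1, and apart from a marginal case, the largest tolerable $k$ equals $p^*m+O(1)$ (Theorem 10). Below the line $k=p^*m$, stability follows from one function with two scalar rates for each irreducible part of the loop that can be destabilized. A constant number of losses above the line, a sequence of period $m+O(1)$ destabilizes the loop.
- **The bounded remainder can be intractable.** For one fixed linear loop with $p^*=1/5$, stability on the line $m=5k-1$ is EXPSPACE-complete for binary $k,m$, and Lyapunov certificates can require exponential size (Theorem 15). In the classical hardness results for matrix products (Tsitsiklis and Blondel, 1997; Blondel and Tsitsiklis, 2000), the matrices are the input. Here, the input consists only of the two integers in the constraint.

The first result combines a known gluing property of irreducible matrix families (cf. Feng, 2009) with a fair-division theorem of Stromquist and Woodall (1985). The second rests on the observation that a sliding window can act as an exact delay line. The simulation of space-bounded computations on this delay line adapts ideas from periodic tilings, in particular the use of counters by Jeandel and Vanier (2013).

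Section 2 fixes the setup, and Section 3 shows how destabilizing sequences can be shortened. The main theorems are stated in Section 4. An example and a conclusion follow in Sections 5 and 6, and the proofs are in the appendices.

**Notation.** We write $\mathbb N=\{1,2,\dots\}$ and $\mathbb N_0=\mathbb N\cup\{0\}$. The Euclidean norm is $|\cdot|$, the induced matrix norm is $\|\cdot\|$, and $\rho$ is the spectral radius. The block diagonal matrix with blocks $X,Y$ is $X\oplus Y$. We set $\log 0=-\infty$.

## 2. Setup

### 2.1 Control System

A plant $\dot x=f(x,u)$ with $x\in\mathbb R^{n_x}$ and $u\in\mathbb R^{n_u}$ is sampled with a fixed period $h>0$. The dropout sequence $\nu=(\nu_i)_{i\in\mathbb N_0}$ has $\nu_i=1$ if the update at time $ih$ arrives, and $\nu_i=0$ if it is lost. We assume $\nu_0=1$. With arrival times $0=\tau_0<\tau_1<\dots$, the actuator applies

$$u(t)=\kappa(x(\tau_j)),\qquad \tau_j\le t<\tau_{j+1}.$$

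The integers $(\tau_{j+1}-\tau_j)/h$ are called *gaps*. We treat two settings.

**(L) Local stability of one loop.** The maps $f$ and $\kappa$ are continuously differentiable and vanish at the origin. Their Jacobians there are $(A,B)$ and $K$, and we set $\mathcal P=\{(A,B)\}$.

**(G) Global stability of a class of loops.** We have $\kappa(x)=Kx$, and a compact set $\mathcal P$ of matrix pairs is given. The plant is any system
$$\dot x=A(t,x,u)x+B(t,x,u)u$$
with Borel measurable $(A,B)$ taking values in $\mathcal P$. This covers plants with time-varying sector nonlinearities.

The loop is *stable* under a set of dropout sequences if there are $c,\lambda>0$ with $|x(t)|\le ce^{-\lambda t}|x(0)|$ for all these sequences. In (L), this is required for $x(0)$ in one neighborhood of the origin. In (G), it is required for all solutions of all plants in the class. The loop is *unstable* if the origin fails to be Lyapunov stable for one of the sequences and, in (G), one of the plants. A linear time-invariant loop fits both settings, and the notions then agree.

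### 2.2 Weakly Hard Real-Time Constraints

**Definition 1** (cf. Bernat et al., 2001). Let $0\le k<m$. A finite or infinite binary sequence is *admissible* for the constraint $(k,m)$ if every stretch of at most $m$ consecutive entries contains at most $k$ zeros.

This is the constraint $\binom{n}{m}$ with $n=m-k$. We identify a gap $l$ with a one followed by $l-1$ zeros, so admissibility also applies to sequences of gaps.

**Definition 2** (cf. Linsenmayer et al., 2021). A *WHRT graph* for $(k,m)$ is a finite directed graph with edge labels in $\mathbb N$ such that every admissible infinite sequence of gaps labels a walk.

For example, the graph that stores the last $n-1$ gaps has $\binom{m-1}{n-1}$ nodes, where this symbol denotes the binomial coefficient.

Next, we express the dynamics by matrix products. Let $\mathcal M_0$ be the set of transition matrices over $[0,h]$ of $\dot x=A(t)x+B(t)u$, $\dot u=0$, with measurable $(A(t),B(t))\in\mathcal P$. Let

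$$\mathcal M_1=R\,\mathcal M_0,\qquad R=\begin{bmatrix}I&0\\K&0\end{bmatrix}.$$

Both sets are bounded. The vector $\xi_i=(x(ih),u(ih))$ satisfies $\xi_i=M\xi_{i-1}$ for some $M\in\mathcal M_{\nu_i}$. This holds exactly in (G) and to first order in (L).

A *letter* is a pair $(\sigma,M)$ with $\sigma\in\{0,1\}$ and $M\in\mathcal M_\sigma$. A *word* $w$ is a finite sequence of letters. Its length is $|w|$, its number of losses ($\sigma=0$) is $z(w)$, and $M_w$ is the product of its matrices, with later factors on the left. The empty word has product $I$. A word is admissible if its binary sequence is.

**Proposition 3.** Fix a constraint $(k,m)$.

(a) If $\|M_w\|\le c\theta^{|w|}$ for some $c>0$, $\theta\in(0,1)$ and all admissible words, then the loop is stable.

(b) If $\rho(M_w)>1$ and the periodic repetition of $w$ is admissible, then the loop is unstable.

*Proof.* See Appendix A.

### 2.3 Non-Monotonic Lyapunov Functions

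For our lower bound, we use a deliberately weak notion of a Lyapunov argument.

**Definition 4.** A *certificate* for $(k,m)$ consists of a WHRT graph, a horizon $c_{\rm walk}\in\mathbb N$, and for each node $g$ a function $V_g:\mathbb R^{n_x}\to\mathbb R$ with $V_g(x)\to\infty$ as $|x|\to\infty$, subject to the following condition. If the label sum of a walk from $g$ to $g'$ first reaches or exceeds $c_{\rm walk}$ with its last edge, and its gaps take the state from $x$ to $x'$, then $V_{g'}(x')\le V_g(x)$. The *size* of the certificate is the number of nodes times $c_{\rm walk}$.

Neither regularity nor strict decrease is required. The test of Hertneck et al. (2020) yields a certificate in which all $V_g$ coincide. Conditions with one quadratic function per node and one inequality per edge yield certificates with $c_{\rm walk}=1$.

### 2.4 Problem Statement

We fix the loop and let the constraint vary. The aim is to describe the set of pairs $(k,m)$ under which the loop is stable, and to find out what it costs to decide or certify membership in this set.

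## 3. Shortening of Dropout Sequences

Define the *critical loss rate*

$$p^*=\inf\left\{\frac{z(w)}{|w|}:\ \rho(M_w)>1\right\},\tag{1}$$

with $p^*=1$ if there is no such word. The words that approach this infimum may be much longer than $m$, and their losses may be clustered. It is therefore not evident that $p^*$ says anything precise about a window of given length.

Choose a basis in which all matrices of $\mathcal M_0\cup\mathcal M_1$ are block upper triangular with *irreducible* diagonal blocks. This means that the matrices of a diagonal block have no common invariant subspace other than zero and the whole space. A maximal chain of common invariant subspaces provides such a basis. We call a diagonal block *expanding* if one of its products has spectral radius larger than one.

**Assumption 5.** Every diagonal block that is not expanding satisfies, for each constraint $(k,m)$, an exponential bound as in Proposition 3(a).

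**Remark 6.** By Lemma 7(b) below, the products of a non-expanding block are bounded. Assumption 5 can therefore only fail if some block has joint spectral radius exactly one.

The assumption always holds in (L) if the input is scalar, $A$ has an eigenvalue with positive real part, and the linearized loop without losses is asymptotically stable. Indeed, write $\mathcal M_\sigma=\{M_\sigma\}$. Then $M_1-M_0=(R-I)M_0$ has rank one, so $M_0$ and $M_1$ agree on all diagonal blocks except at most one. The blocks on which they agree are Schur stable. Hence the unstable eigenvalue of $M_0$ belongs to the remaining block, which is expanding.

In the next three statements, $M_w$ denotes the product within one fixed diagonal block, and $g(w)=\log\|M_w\|$. The first is a known type of estimate (cf. Feng, 2009), whose short proof we include.

**Lemma 7.** There is $c_0>0$ such that, for all words $v,w$:

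(a) some word $a$ with $|a|\le c_0$ satisfies $g(vaw)\ge g(v)+g(w)-c_0$;

(b) some word $b$ with $|b|\le c_0$ satisfies $\log\rho(M_{wb})\ge g(w)-c_0$.

The key step is that a destabilizing word can be rescaled to any length, at a cost that depends neither on the word nor on the length.

**Proposition 8.** For an expanding block there is $C_1$ with the following property. For every word $w$ with $\rho(M_w)>1$ and every $m\in\mathbb N$, there is a word $v$ with

$$m\le|v|\le m+C_1,\qquad z(v)\le \frac{z(w)}{|w|}\,m+C_1,\qquad \rho(M_v)>1 .$$

Below the critical rate, a single function suffices for each expanding block.

**Proposition 9.** For an expanding block and $0<p<p^*$, there are $q>0$ and a norm $V$ such that, for all letters $(\sigma,M)$ and all $\xi$,

$$V(M\xi)\le\begin{cases}e^{-qp}\,V(\xi),&\sigma=1,\\ e^{q(1-p)}\,V(\xi),&\sigma=0.\end{cases}\tag{2}$$

*Proofs.* See Appendix B.

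## 4. Stability Results

### 4.1 The Critical Loss Rate

**Theorem 10.** Consider a loop in setting (L) or (G), with $p^*$ from (1). There is a constant $C$, depending only on the loop, such that the following holds for all constraints $(k,m)$.

(a) If $k<p^*m$ and Assumption 5 holds, then the loop is stable. For any $p\in(k/m,p^*)$, the decay of each expanding block follows from a norm that satisfies (2).

(b) If $k\ge p^*m+C$, then the loop is unstable. It is destabilized by an admissible periodic sequence with a period between $m$ and $m+C$.

*Proof.* See Appendix C.

Under Assumption 5, the largest $k$ for which the loop is stable is thus $p^*m+O(1)$. In particular, if any method proves stability for $k$ losses per window, then the rate test in (a) covers every $k'\le k-C$.

If the loop consists of one expanding block, the function $x\mapsto V(x,Kx)$ changes over a gap $l$ by a factor of at most $e^{q(l-1-pl)}$, in (L) for the linearization. This is the kind of estimate used by Hertneck et al. (2020): one function, and one scalar bound per gap. Theorem 10 is a converse theorem for this kind of argument, up to $C$ losses per window. It does not assert that their particular dissipation inequalities produce the best function.

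**Remark 11.** The proofs in Appendices B and C use only that $\mathcal M_0$ and $\mathcal M_1$ are bounded sets of matrices. They therefore also apply to other loops described by two such sets, for instance with an actuator that applies zero after a loss. We make no claim that $p^*$ or $V$ is easy to compute.

### 4.2 Constraints Close to the Critical Rate

Theorem 10 leaves open the strip $p^*m\le k<p^*m+C$. We now show that arbitrary space-bounded computations can take place in it.

The mechanism is as follows. Consider sequences made of the *slots*

$$10111,\qquad 11011,\qquad 11101,$$

which we call types $0$, $1$ and $2$. If slot $i\in\mathbb N_0$ has type $a_i$, its loss occurs at position $t_i=5i+1+a_i$. The sequence is admissible if and only if $t_{i+k}-t_i\ge m$ whenever both losses exist, that is,

$$a_{i+k}-a_i\ge m-5k.\tag{3}$$

For $m=5k-1$, this says only that a slot of type 2 is never followed, $k$ slots later, by a slot of type 0. The constraint thus carries information over a distance of exactly $k$ slots. A loop of fixed dimension can use it as a memory whose size is proportional to $m$.

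**Definition 12.** A *delay machine* with $r$ symbols is a finite directed multigraph with at least one edge, in which every edge lies on a cycle. Each edge $\delta$, called a transition, carries a read symbol $\mathrm{rd}(\delta)$ and a write symbol $\mathrm{wr}(\delta)$ from $\{1,\dots,r\}$. For $N\in\mathbb N$, an *$N$-run* is a walk $(\delta_i)$ with $\mathrm{rd}(\delta_{i+N})=\mathrm{wr}(\delta_i)$ whenever both indices occur.

**Proposition 13.** For every delay machine with $r$ symbols, there are $D\in\mathbb N$ and a linear loop $\dot x=Ax+u$, $\kappa(x)=Kx$, $h=1$, with the following properties. Let $\eta_N$ be the constraint with $k=r(2N-1)$ and $m=5k-1$.

(a) Under each constraint the loop is either stable or unstable, and the case can be decided in space $O(m^2)$. It is stable for $m\ge5k+1$ and unstable for $m\le5k-2$, and $p^*=1/5$.

(b) The loop is unstable under $\eta_N$ if and only if the machine has an infinite $N$-run.

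(c) If the machine has an $N$-run with $T$ transitions, then every certificate for $\eta_N$ has size larger than $T/D$.

*Proof.* See Appendix D.

Stability concerns all initial states and all admissible sequences. Hence we cannot prescribe the initial state of the machine or the initial content of the delay line. The next result takes this into account.

**Proposition 14.** Let $S\subseteq\mathbb N$ be such that $L\in S$ can be decided in deterministic space $O(L)$. There is a delay machine such that, for every odd $N$:

(a) an infinite $N$-run exists if and only if $N$ has a divisor in $S$;

(b) there is an $N$-run with at least $2^N$ transitions.

*Proof.* See Appendix E.

Together, the two propositions give our second main result.

**Theorem 15.** There is a fixed linear time-invariant loop with $p^*=1/5$, stable for $m\ge5k+1$ and unstable for $m\le5k-2$, with the following properties.

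(a) Deciding whether it is stable under $(k,m)$, with $k$ and $m$ given in binary, is EXPSPACE-complete. This remains true on the line $m=5k-1$.

(b) There are $c>0$ and infinitely many constraints on this line under which the loop is stable, but every certificate has size at least $2^{cm}$.

*Proof.* See Appendix F.

By (a), no exact test for this loop runs in time polynomial in $m$, unless EXPTIME $=$ EXPSPACE. Part (b) needs no complexity assumption. It shows that a smaller graph, a longer horizon and a richer class of functions cannot be combined to remove the exponential cost. For a single Lyapunov function, the proof shows that the horizon alone must be exponential. Thus a horizon equal to the window length, which Hertneck et al. (2020) recommend for most cases, cannot suffice in general.

**Remark 16.** Theorem 15 is a worst-case statement. The loop has a large dimension and many inputs. Its controller is deadbeat in the absence of losses and is not obtained by emulation.

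## 5. Example

We illustrate Theorem 10 with the loop studied by Hertneck et al. (2020),

$$\dot x=x^2-x^3+u,\qquad\kappa(x)=-2x,\qquad h=0.195 .$$

They consider global stability under $(k,m)=(3,20)$. We consider local stability under all constraints.

Over a gap $l$, the linearized state is multiplied by $1-0.39\,l$. Define $p$ and $q$ by requiring equality at $l=1$ and $l=8$ in

$$\log|1-0.39\,l|\le q(l-1-pl).\tag{4}$$

This gives $q\approx0.6723$ and $p=7/(8+\gamma)\approx0.73528$, where $\gamma=\log 2.12/|\log0.61|$. Direct evaluation confirms (4) for $l=2,7,9$. The left side is concave for $l\ge3$, so (4) holds for all $l\in\mathbb N$. Hence $V(x)=|x|$ proves stability whenever $k<pm$.

Conversely, let $a=\lceil(m+1)/(8+\gamma)\rceil$, and repeat a pattern with $a$ gaps of length 8 and $\lceil\gamma a\rceil-1$ gaps of length 1. Its multiplier has modulus larger than one, its length is at least $m$, and it contains $7a<pm+8$ losses. Thus $p^*=p$, and the loop is unstable whenever $k\ge p^*m+8$.

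For $m=200$, the loop is stable for $k\le147$ and unstable for $k\ge154$. At $k=147$, the graph described after Definition 2 has more than $10^{48}$ nodes.

## 6. Conclusion

We have studied how the stability of a fixed loop depends on a constraint of at most $k$ losses in $m$ updates. In settings (L) and (G), and apart from a marginal case, one critical rate determines the tolerable number of losses up to a constant, and no graph is needed to achieve this accuracy. Determining the exact number can be EXPSPACE-hard for a fixed linear loop and can require exponentially large certificates. Global stability of an individual nonlinear plant, as opposed to a class, is not covered by Theorem 10 and remains to be studied.

## Appendix A. Proof of Proposition 3

(a) In (G), every solution satisfies $\xi_i=M_w\xi_0$ for an admissible word of length $i$, and the growth between samples is uniformly bounded. In (L), choose $T$ with $c\theta^T\le1/4$. There are finitely many admissible words of length $T$, and their products are the Jacobians at the origin of the corresponding $T$-step maps. These maps therefore reduce $|\xi|$ by at least one half on a common ball. Near the origin, the growth within $T$ steps is bounded by a constant factor. This gives the exponential estimate.

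(b) Since $k<m$, the word contains an arrival. A cyclic shift preserves the spectral radius, so we may assume that $w$ ends with an arrival. Its repetition is then consistent with $\nu_0=1$. Moreover, $M_w$ maps into $\{(x,Kx)\}$, so its nonzero eigenvalues are those of the linearized period map of $x$. In (G), a linear periodic plant from the class realizes $w$ and has an unbounded solution. In (L), the period map is continuously differentiable and its Jacobian has an eigenvalue outside the unit disc. The origin is then unstable by Lyapunov's indirect method. ∎

## Appendix B. Proofs for Section 3

We work in one irreducible block of size $d$. Fix $\beta>0$ such that $\|M\|\le e^\beta$ for all letters.

### Proof of Lemma 7

Let $\mathfrak A$ be the linear span of all products $M_w$, including $I$. It is an algebra. Choose a finite set $F$ of words whose products span it. For $\xi\ne0$, the subspace $\mathfrak A\xi$ is invariant and nonzero, so $\mathfrak A\xi=\mathbb R^d$.

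For nonzero matrices $X,Y$, there is consequently $Z\in\mathfrak A$ with $YZX\ne0$. Hence $\max_{a\in F}\|YM_aX\|>0$. By compactness and homogeneity, this maximum is at least $c\|X\|\|Y\|$ for a constant $c>0$. This gives (a).

Next, $X\mapsto\max_{b\in F}|\operatorname{tr}(M_bX)|$ is a seminorm on $\mathfrak A$. Suppose that it vanishes at some $X\ne0$. Then $\operatorname{tr}(ZX)=0$ for all $Z\in\mathfrak A$. Since $(ZX)^{j-1}Z\in\mathfrak A$, all powers of $ZX$ have trace zero, and $ZX$ is nilpotent. But we can choose $\xi$ with $X\xi\ne0$ and $Z\in\mathfrak A$ with $ZX\xi=\xi$, a contradiction. The seminorm is thus a norm, and it is equivalent to $\|\cdot\|$ on $\mathfrak A$. Now (b) follows from $\rho(Y)\ge|\operatorname{tr}Y|/d$. ∎

### Proof of Proposition 8

We use the following theorem of Stromquist and Woodall (1985): *for $s$ non-atomic probability measures on an interval and any $\alpha\in[0,1]$, there is a union of at most $s$ intervals that has measure $\alpha$ for each of them.*

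Since the block is expanding, we can fix a word $w_0$ with

$$|w_0|\ge6,\qquad g(w_0)>6\beta+4c_0 .$$

This word does not depend on $w$ or $m$.

Replace $w$ by a power of itself so that $T=|w|\ge m$. This does not change $z(w)/|w|$. Choose a unit vector $\xi_0$ with $|M_w\xi_0|\ge1$, and let $\xi_0,\dots,\xi_T$ be its trajectory under $w$. All these vectors are nonzero. The *deficits*

$$d_i=\beta-\log\frac{|\xi_i|}{|\xi_{i-1}|},\qquad i=1,\dots,T,$$

are nonnegative, and their sum is at most $\beta T$.

Let $\sigma_i$ be the binary entry of the $i$-th letter. Consider the three measures on $[0,T]$ whose densities on the cell $(i-1,i)$ are $1$, $1-\sigma_i$ and $d_i$. Normalize those that are not zero, and apply the theorem with $\alpha=m/T$. We obtain at most three disjoint intervals with total length $m$, total loss measure $mz(w)/T$, and total deficit at most $\beta m$.

Keep only the cells that lie completely in one of these intervals. They form three subwords $w_1,w_2,w_3$ of consecutive letters, some of which may be empty. Their total length $\ell$ satisfies $m-6\le\ell\le m$. The densities are nonnegative, so these words contain at most $mz(w)/T$ losses and have total deficit at most $\beta m$. Evaluating each $M_{w_j}$ at the trajectory point where $w_j$ begins gives

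$$g(w_1)+g(w_2)+g(w_3)\ge\beta\ell-\beta m\ge-6\beta .$$

Join $w_0,w_1,w_2,w_3$ by three applications of Lemma 7(a), and then apply Lemma 7(b). The resulting word $v$ satisfies

$$\log\rho(M_v)\ge g(w_0)-6\beta-4c_0>0 .$$

The bounds on $|v|$ and $z(v)$ hold with $C_1=|w_0|+4c_0$. ∎

### Proof of Proposition 9

Let $\Omega\subseteq[0,1]\times(-\infty,\beta]$ be the set of finite limits of $(z(w)/|w|,\,g(w)/|w|)$ along sequences of words with $|w|\to\infty$. This set is closed.

It is also convex. Let two of its points be obtained from sequences $(w_j)$ and $(w'_j)$, and let $\theta\in(0,1)$. Use Lemma 7(a) to join copies of $w_j$ and $w'_j$, with the share of $w_j$ in the total length tending to $\theta$. Each junction adds at most $c_0$ letters and changes the sum of the values of $g$ by an amount between $-c_0$ and $\beta c_0$. Since the pieces become arbitrarily long, the normalized pairs converge to the desired convex combination.

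The block is expanding, so $\Omega$ contains a point $(a_0,b_0)$ with $b_0>0$. If $(a,b)\in\Omega$ and $b>0$, then Lemma 7(b) gives words with spectral radius larger than one and loss rates tending to $a$. Hence $a\ge p^*$. Taking convex combinations with $(a_0,b_0)$ extends this conclusion to $b=0$.

Thus $\Omega$ is disjoint from the closed quadrant $Q=\{a\le p,\ b\ge0\}$. Their distance is positive, because $\Omega\cap\{b\ge-1\}$ is compact. Strict separation gives $s_1,s_2\ge0$ with

$$\sup_{(a,b)\in\Omega}\big(s_2b-s_1(a-p)\big)<0 .$$

The signs of $s_1,s_2$ follow because the functional must be bounded below on $Q$. Evaluation at $(a_0,b_0)$ shows that $s_1>0$. Since $b\le\beta$ on $\Omega$, we may increase $s_2$ slightly and assume $s_2>0$. With $q=s_1/s_2$, we have $b<q(a-p)$ on $\Omega$.

It follows that $g(w)<q(z(w)-p|w|)$ for all sufficiently long words. Otherwise, the normalized pairs of arbitrarily long violating words would be bounded and would have a limit in $\Omega$ with $b\ge q(a-p)$. As in Rota and Strang (1960), we can therefore define a norm by

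$$V(\xi)=\sup_w e^{-q(z(w)-p|w|)}\,|M_w\xi| ,$$

where the empty word is included. Restricting the supremum to words that begin with a given letter yields (2). ∎

## Appendix C. Proof of Theorem 10

(a) Let $k/m<p<p^*$. An admissible word satisfies $z(w)\le k\lceil|w|/m\rceil\le k|w|/m+k$. In an expanding block, (2) gives

$$V(M_w\xi)\le e^{qk}\,e^{-q(p-k/m)|w|}\,V(\xi).$$

Together with Assumption 5, all diagonal blocks decay exponentially along admissible words.

For a triangular family with two diagonal blocks, the off-diagonal block of $M_w$ is a sum of $|w|$ terms. Each term consists of a diagonal product along a prefix, one bounded factor, and a diagonal product along the remaining suffix. Prefixes and suffixes of admissible words are admissible, so the sum is bounded by $c|w|\theta^{|w|}$ for some $c>0$ and $\theta<1$. Induction on the number of blocks gives the hypothesis of Proposition 3(a).

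(b) Let $C$ exceed the constants $C_1$ of all expanding blocks by at least one. If there is no expanding block, then $p^*=1$, and the claim is empty for $C=1$.

Otherwise, choose $w$ with $\rho(M_w)>1$ and $z(w)/|w|\le p^*+1/m$. Some diagonal block of $M_w$ has spectral radius larger than one. Proposition 8, applied to this block, gives a word $v$ with $\rho(M_v)>1$, $m\le|v|\le m+C$ and $z(v)\le p^*m+C$. Since $|v|\ge m$, a window of length $m$ in the periodic repetition of $v$ contains at most $z(v)\le k$ losses. Proposition 3(b) completes the proof. ∎

## Appendix D. Proof of Proposition 13

**Step 1: a graph for the machine.** In terms of gaps, the slots of types 0, 1 and 2 are $(2,1,1,1)$, $(1,2,1,1)$ and $(1,1,2,1)$. We encode a transition $\delta$ by $2r$ slots. For $j=1,\dots,r$:

- slot $j$ has type 1 if $j=\mathrm{rd}(\delta)$, and type 0 otherwise;
- slot $r+j$ has type 2 if $j=\mathrm{wr}(\delta)$, and type 1 otherwise.

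Replace $\delta$ by a directed path of $8r$ vertices labeled with these gaps. Join its last vertex to the first vertex of every transition that can follow $\delta$. In the resulting graph $H_0$, every vertex lies on a cycle.

Choose one cycle through each vertex of $H_0$. Let the vertex set of a new graph $H$ be the disjoint union of these cycles. Two copies are joined in $H$ whenever their originals are joined in $H_0$, and copies inherit their labels. Walks in $H$ project to $H_0$, and all walks in $H_0$ lift to $H$. In addition, the chosen cycles define a permutation $\pi$ of the vertices of $H$ such that $v\to\pi(v)$ is always an edge. Let $D$ be the number of vertices of $H$.

A walk $v_0,\dots,v_T$ *spells* the gaps that label $v_0,\dots,v_{T-1}$. We call a finite or infinite walk admissible if the gaps that it spells are.

**Step 2: the loop.** Define $W\in\mathbb R^{D\times D}$ by $W_{v'v}=2D$ if $v'=\pi(v)$, by $W_{v'v}=2$ for the other edges $v\to v'$, and by zero elsewhere. After a row permutation, $W$ is strictly diagonally dominant by columns, so it is invertible. Let $\Pi_l$ be the coordinate projection onto the vertices with label $l$, and set

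$$\Phi_1=W\Pi_1,\qquad\Phi_2=W\Pi_2 .$$

Every cycle contains a vertex with label 2, so $\Phi_1$ is nilpotent. Moreover, $\Phi_2-\Phi_1=W(\Pi_2-\Pi_1)$ is invertible. Hence

$$G=(\Phi_2-\Phi_1)(\Phi_1-I)^{-1}$$

is well defined and invertible. Let $Z$ be a complex logarithm of $G$ whose eigenvalues have imaginary parts of modulus at most $3.15$, and define

$$A=\begin{bmatrix}\operatorname{Re}Z&-\operatorname{Im}Z\\ \operatorname{Im}Z&\operatorname{Re}Z\end{bmatrix},\qquad K=\Big(\int_0^1e^{As}ds\Big)^{-1}\big((\Phi_1-G)\oplus(\Phi_1-G)\big).$$

Then $e^A=G\oplus G$. The integral is invertible because no nonzero eigenvalue $\lambda$ of $A$ satisfies $e^\lambda=1$. Over a gap $l$, each half of the state is multiplied by

$$\Phi_l=G^l+(I+G+\dots+G^{l-1})(\Phi_1-G).$$

This agrees with the definitions above for $l=1$ and, since $\Phi_1+G(\Phi_1-I)=\Phi_2$, for $l=2$. We will need no information about $\Phi_l$ for $l\ge3$.

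For $l_1,\dots,l_T\in\{1,2\}$, the construction gives

$$(\Phi_{l_T}\cdots\Phi_{l_1})_{v'v}\ \begin{cases}\ge2^T,&\text{if a walk from $v$ to $v'$ spells }l_1,\dots,l_T,\\=0,&\text{otherwise.}\end{cases}\tag{5}$$

In particular, an infinite admissible walk in $H$ makes the loop unstable.

**Step 3: long gaps.** Let $m\ge5k-1$. We claim that, in an admissible sequence of gaps with nonzero product, no gap $l\ge3$ starts at a time $\tau\ge m$. For $k=0$ there are no such gaps, so assume $k\ge1$ and hence $m\ge4$.

Define the *excess* of a set of sampling instants as five times its number of losses minus its cardinality. A gap $l$ has excess $4l-5$, and a slot has excess zero. Let $\chi(v)$ be the total excess of the vertices that precede $v$ in its slot. For the three types, these values are

$$(0,3,2,1),\qquad(0,-1,2,1),\qquad(0,-1,-2,1).$$

Every nonzero entry $(v',v)$ of $\Phi_l$ satisfies $\chi(v')-\chi(v)\le4l-5$. For $l\le2$ this holds with equality, and for $l\ge3$ the left side is at most 5. A nonzero product contains a chain of nonzero entries. Summing along it shows that every stretch of consecutive gaps in a nonzero product has excess at least $-5$.

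Suppose that a gap $l\ge3$ starts at $\tau\ge m$. The window of length $m$ that ends at $\tau+2$ has three parts: possibly some initial losses, then a possibly empty stretch of complete gaps, and finally the instants $\tau,\tau+1,\tau+2$. Its excess is at least $0-5+7=2$. Admissibility bounds it by $5k-m\le1$. This contradiction proves the claim.

**Step 4: proof of (a).** If $m\le5k-2$, then (3) always holds. Every infinite walk is admissible, and the loop is unstable.

Let $m\ge5k-1$, and suppose that $H$ has no infinite admissible walk. By König's lemma, admissible walks spell at most $T_0$ gaps for some $T_0$. By Step 3 and (5), the product along any $m+T_0+1$ admissible gaps is zero. Gaps are at most $k+1$, so all solutions reach zero within a bounded time. By linearity, the loop is stable.

Thus, for $m\ge5k-1$, the loop is unstable if an infinite admissible walk exists, and stable otherwise. Such a walk exists if and only if there is a cycle in the finite graph that stores a vertex of $H$ and the last $m$ binary entries and permits only admissible steps. A cycle can be found in nondeterministic space $O(m)$, and hence in deterministic space $O(m^2)$ by Savitch's theorem.

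For $m\ge5k+1$, condition (3) requires $a_{i+k}\ge a_i+1$. This cannot hold for all $i$, so the loop is stable.

A cycle of $H$ has loss rate $1/5$, so (5) gives $p^*\le1/5$. If a word has a smaller rate, its repetition is admissible for $k=z(w)$ and $m=|w|\ge5k+1$. Then $\rho(M_w)\le1$ by Proposition 3(b). Hence $p^*=1/5$.

**Step 5: proof of (b).** Discarding an initial piece of an infinite walk preserves admissibility. It therefore suffices to consider walks made of complete transitions $\delta_0,\delta_1,\dots$. Under $\eta_N$, condition (3) only forbids a slot of type 0 exactly $k$ slots after one of type 2. The only slot of type 2 in $\delta_i$ is slot $r+j$ with $j=\mathrm{wr}(\delta_i)$. Since

$$2ri+r+j+k=2r(i+N)+j,$$

it is compared with slot $j$ of $\delta_{i+N}$. That slot has nonzero type exactly if $j=\mathrm{rd}(\delta_{i+N})$. So a finite or infinite walk of complete transitions is admissible if and only if it is an $N$-run. Together with Step 4, this proves (b).

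**Step 6: proof of (c).** The run gives an admissible walk in $H$ that spells at least $T$ gaps. Appending arrivals forever keeps the sequence admissible, so these gaps also label a walk in the graph of the certificate. Let this graph have $s$ nodes, and suppose that $Ds\,c_{\rm walk}\le T$.

Cut the gaps into consecutive pieces, ending each piece as soon as its sum is at least $c_{\rm walk}$. A piece has at most $c_{\rm walk}$ gaps, so there are at least $Ds$ complete pieces. Two of their boundaries carry the same vertex $v$ of $H$ and the same node $g$ of the certificate. Let $X$ be the product of the matrices $\Phi_l$ between these boundaries. Then

$$V_g((X\oplus X)x)\le V_g(x)\quad\text{for all }x,$$

so all orbits of $X$ are bounded. But $X$ is nonnegative and $X_{vv}\ge2$ by (5), a contradiction.

If all $V_g$ coincide, only the vertex $v$ has to repeat, and the same argument gives $c_{\rm walk}>T/D$. ∎

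## Appendix E. Proof of Proposition 14

**Construction.** By tape compression, there is a deterministic Turing machine with the following property. Started on $L$ blank cells with flagged ends, it stays within these cells, halts, and accepts exactly if $L\in S$. Its configurations are words of length $L$ over a fixed alphabet. We declare each halting configuration to be its own successor. Choose an integer $b\ge3$ larger than the size of this alphabet. The computation then halts within $b^L-1$ steps.

A *record* is a word of odd length $L$ with five tracks:

1. a mark on the first cell and on no other cell;
2. the alternating bits $0,1,0,\dots,0$;
3. a configuration of the Turing machine;
4. a counter in $\{0,\dots,b^L-1\}$, written in base $b$;
5. a color in $\mathbb Z/3\mathbb Z$, repeated in every cell.

The *successor* of a record has the same length. If the counter is below $b^L-1$, the configuration advances by one step, the counter increases by one, and the color is kept. If the counter equals $b^L-1$ and the configuration is accepting, a *restart* occurs: the configuration becomes the initial one, the counter becomes zero, and the color increases by one. If neither rule can be applied, there is no successor.

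Write a record $y$ and its successor $y'$ in parallel, as a word $(y,y')$ of pairs of read and write symbols. These words form a regular language, since a finite automaton can check the format, one Turing step, an increment and a restart. Let $\mathcal L$ consist of all concatenations of such words in which, from each read record to the next, the color changes by $0$ or $+1$. This language is also regular.

Take a finite automaton for $\mathcal L$ in which every state lies on an accepting path, and delete all transitions that lie on no cycle. This is our delay machine. It has two properties.

- The label of every finite walk occurs within a word of $\mathcal L$.
- If all powers of a word belong to $\mathcal L$, then some power labels a closed walk. Indeed, an accepting path for a high power visits the same state at two boundaries between copies.

For odd $L$, let $y_0$ be the record of length $L$ with the initial configuration, counter zero and color zero. Let $y_1,y_2,\dots$ be its successors, as long as they exist.

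**Proof of (b).** Take $L=N$. The concatenation of $(y_s,y_{s+1})$ for $s=0,\dots,b^N-2$ is defined and has constant color. All its powers belong to $\mathcal L$, so it labels a walk. This walk is an $N$-run with $N(b^N-1)\ge2^N$ transitions. In particular, the machine has at least one edge.

**Proof of (a), sufficiency.** Let $L\in S$ divide $N$. Then $L$ is odd, and $(y_s)$ is infinite with period $3b^L$. For $s=0,1,\dots$, write $(y_s,y_{s+1})$ exactly $N/L$ times. All powers of one period of this sequence belong to $\mathcal L$, so it labels an infinite walk. Each written symbol is read $N$ positions later, and the walk is an $N$-run.

**Proof of (a), necessity.** In an infinite $N$-run, some stretch of $N$ consecutive transitions occurs twice. Repeating the part between the two starting positions gives an $N$-run indexed by $\mathbb Z$.

Tracks 1 and 2 are copied from read symbols to write symbols, so they are $N$-periodic. If there were no marks, the bits on track 2 would alternate forever. This is impossible because $N$ is odd. Thus there are $J\ge1$ marks in every $N$ consecutive positions. They cut the run into pairs $(\tilde y_j,\tilde y_{j+J})$, $j\in\mathbb Z$, each consisting of a record and its successor. The lengths $L_j$ of the records are $J$-periodic, and $L_0+\dots+L_{J-1}=N$.

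Along $\tilde y_j,\tilde y_{j+J},\tilde y_{j+2J},\dots$, the counter forces a restart exactly once in every $b^{L_j}$ steps. Between two restarts, the Turing machine runs from its initial configuration to an accepting one. Hence $L_j\in S$ for all $j$.

It remains to show that the lengths are equal. Let $\varepsilon_j=1$ if the step from $\tilde y_j$ to $\tilde y_{j+J}$ is a restart, and $\varepsilon_j=0$ otherwise. By the definition of $\mathcal L$, the colors of the $\tilde y_j$ lift to integers $c_j$ with $c_{j+1}-c_j\in\{0,1\}$. The integers

$$\Delta_j=c_{j+J}-c_j-\varepsilon_j$$

are multiples of three and satisfy $|\Delta_{j+1}-\Delta_j|\le2$. They are therefore equal to a constant $\Delta$. Summation gives

$$\lim_{s\to\infty}\frac{c_{j+sJ}}{s}=\Delta+b^{-L_j}.$$

The left side does not depend on $j$, because neighboring values of $c_j$ differ by at most one. Hence all $L_j$ equal one number $L\in S$, and $N=JL$. ∎

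## Appendix F. Proof of Theorem 15

By padding, there is an EXPSPACE-complete language $Y\subseteq\{0,1\}^*$ that can be decided in space $O(2^s)$ on inputs of length $s$. Let $P_1<P_2<\dots$ be the odd primes. For $y=y_1\dots y_s$, define

$$N(y)=P_{3s+2}\prod_{i=1}^sP_{3i+y_i}.$$

This number is odd, it is at least $2^s$, and its binary expansion can be computed in polynomial time.

If $N(y')$ divides $N(y)$, then $y'=y$. Indeed, each of the two numbers has exactly one prime factor whose index is congruent to 2 modulo 3. This forces equal lengths, and the other factors then force equal bits.

Let $S=\{N(y):y\in Y\}$. To decide $L\in S$, factor $L$, recover $y$ if it exists, and decide $y\in Y$. This takes space $O(L)$. Apply Proposition 14 to $S$, and Proposition 13 to the resulting machine. We obtain one fixed loop, which has the stated critical rate and the stated regions of stability and instability.

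(a) The loop is unstable under $\eta_{N(y)}$ if and only if $N(y)$ has a divisor in $S$, which holds if and only if $y\in Y$. The parameters of $\eta_{N(y)}$ can be computed in polynomial time and satisfy $m=5k-1$. Since EXPSPACE is closed under complementation, stability is EXPSPACE-hard on this line. By Proposition 13(a), the problem for arbitrary $(k,m)$ can be decided in space $O(m^2)$, which is exponential in the input length.

(b) Every element of $S$ has a prime factor larger than three. If $N$ is a power of three, it therefore has no divisor in $S$, and the loop is stable under $\eta_N$. By Propositions 14(b) and 13(c), every certificate for $\eta_N$ has size larger than $2^N/D$. Since $m<10rN$, this is at least $2^{m/(20r)}$ for all sufficiently large such $N$. ∎
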